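# Sharp plasticity thresholds for invariant tori in adaptive Kuramoto networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-cluster behavior of an adaptive Kuramoto network is described by an invariant torus on which the coupling strengths are functions of the cluster phases. The torus is known to exist for weak plasticity if the nodes of each cluster have equal frequencies and receive equally many links from every other cluster. For such partitions, this paper determines when the torus can break down. In an undirected network with the Hebbian cosine rule, it exists for all cluster frequencies if and only if $\mu\lambda_{\max}\le\gamma^2$. Here $\mu$ is the inter-cluster plasticity, $\gamma$ is the decay rate of the couplings, and $\lambda_{\max}$ is the largest Laplacian eigenvalue of the graph of clusters. For directed networks and arbitrary $C^1$ rules, a sufficient condition is derived that does not depend on the frequencies or the network size, and its constant is optimal. For undirected Hebbian networks with connected clusters, an explicit stability condition valid for all frequencies and a region of attraction are also obtained. The stability condition is sharp if the graph of clusters is bipartite or adjacent clusters are completely joined, and it is sharp up to a factor of two otherwise.

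## 1. Introduction

Kuramoto networks with adaptive coupling are a standard model for the interplay of synchronization and synaptic plasticity (Seliger et al., 2002; Berner et al., 2019). Each coupling strength in such a network is a fading record of the past phase differences along its link.

Phase multi-clustering under static coupling is studied in Menara et al. (2020). For adaptive coupling, Feketa et al. (2021a) construct an invariant torus on which every cluster is synchronized and the couplings are determined by the *present* cluster phases. Feketa et al. (2021b) show that suitable intra-cluster links make this torus asymptotically stable if the inter-cluster plasticity lies below an unspecified threshold. They leave estimates of this threshold and of the region of attraction open. For unclustered networks with sufficiently fast adaptation, Kuehn and Murphy (2026) obtain a manifold of the same type from Fenichel theory. All these results are perturbative and give sufficient conditions only.

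Non-perturbative results are available for phase-locked states. Their linear stability is analyzed in Do et al. (2012), Bronski et al. (2017) and Kastendiek et al. (2025). Basins of synchronous and antipodal states of identical oscillators are estimated in Yoon and Kuehn (2026).

The present paper addresses a question that does not seem to have been raised: *at which plasticity do the couplings stop being a function of the phases, so that the torus ceases to exist?* For undirected networks with the Hebbian cosine rule, the exact threshold for existence at all frequencies is found (Theorem 2). Above it, there is an open set of frequencies for which not even a continuous torus exists. For directed networks and general rules, a degree bound with the best possible constant is obtained (Theorem 3). For undirected Hebbian networks with connected clusters, the estimates asked for in Feketa et al. (2021b) are supplied as well (Theorem 4 and Corollary 1).

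The existence proofs use cone conditions, a technique from the theory of inertial manifolds (Mallet-Paret and Sell, 1988; Romanov, 1994); compare also the result of Levi (1988) for the overdamped pendulum. The stability proof follows the idea of differential dissipativity (Forni and Sepulchre, 2013). The main new ingredients are the breakdown argument and a storage function for a single Hebbian link.

Section 2 fixes the setting. Section 3 treats existence and breakdown, and Section 4 treats stability. Examples and open points follow in Sections 5 and 6.

**Notation.** $\mathcal T_m$ is the $m$-dimensional torus. Phases are lifted to real numbers when solutions are compared. Products of vectors and the functions $\sin$, $\cos$ act componentwise, and $\mathbf 1$ is the vector of ones. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2. Preliminaries and Problem Statement

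Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $N$ nodes, without self-loops and with adjacency matrix $[a_{ij}]$. Let $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_m\}$ be a partition of $\mathcal V$. Cluster $\mathcal P_s$ has $n_s$ nodes and induces the subgraph $\mathcal G_s$. The intra- and inter-cluster links form the sets $\mathcal E_{in}$ and $\mathcal E_{out}\neq\varnothing$. The network is
$$
\dot\theta_i=w_i+\sum_{j}a_{ij}k_{ij}\sin(\theta_j-\theta_i),\qquad
\dot k_{ij}=-\gamma k_{ij}+\mu_{ij}\Gamma(\theta_j-\theta_i),\quad (i,j)\in\mathcal E. \tag{1}
$$
Here $\gamma>0$, $\mu_{ij}=\tilde\mu>0$ on $\mathcal E_{in}$, and $\mu_{ij}=\mu>0$ on $\mathcal E_{out}$. The learning rule $\Gamma\in C^1(\mathcal T_1)$ has norm $\delta=\max\{\max|\Gamma|,\max|\Gamma'|\}>0$. The rule $\Gamma=\cos$ is called *Hebbian*. The following conditions are assumed throughout.

- **(A1)** $w_i=\bar w_s$ for all $i\in\mathcal P_s$.
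- **(A2)** For $s\ne r$, the number $c_{sr}=\sum_{j\in\mathcal P_r}a_{ij}\ge0$ is the same for all $i\in\mathcal P_s$.

Put $d_s=\sum_{r\ne s}c_{sr}$, $c_{max}=\max_sd_s$ and $c_{out}=\operatorname{card}\mathcal E_{out}$. A *cluster torus* is a forward invariant set of the form
$$
\{\theta_i=\varphi_s\ \ (i\in\mathcal P_s),\quad k=u(\varphi)\ :\ \varphi\in\mathcal T_m\}
$$
with continuous $u$. The known result is recalled for comparison only.

**Theorem 1** (Feketa et al., 2021a,b). *Let $w_{min}$ and $w_{max}$ be the smallest and largest $|w_i|$. A cluster torus exists if*

- **(A3)** *$w_{min}>\mu\delta c_{max}/\gamma$ and*
$$
\frac{4\mu\delta}{\gamma^2}\sqrt{c_{out}}\,\sum_{s\ne r}c_{sr}\;\frac{w_{max}+\mu\delta c_{max}/\gamma}{w_{min}-\mu\delta c_{max}/\gamma}<1 .
$$

*For fixed $\tilde\mu$ and sufficiently small $\mu$, it is locally asymptotically stable if, in addition,*

- **(A4)** *for every $s$, all Laplacian eigenvalues $\lambda$ of $\mathcal G_s$, apart from one zero, satisfy $\Gamma(0)\operatorname{Re}\lambda>0$.*

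The problem is to find the plasticity parameters for which a cluster torus exists, and for which it is stable, whatever the frequencies $\bar w\in\mathbb R^m$ are.

In all proofs, $\gamma t$ is taken as the new time, and
$$
\kappa_{ij}=\gamma k_{ij}/\mu_{ij},\qquad \omega=\bar w/\gamma,\qquad \alpha=\mu/\gamma^2,\qquad \tilde\alpha=\tilde\mu/\gamma^2 .
$$
The function $u$ is rescaled in the same way. Let $\mathcal S$ be the set of states with $\theta_i=\varphi_s$ on $\mathcal P_s$, with $\kappa_{ij}=\Gamma(0)$ on $\mathcal E_{in}$, and with a common value $\kappa_{sr}$ on the links in $\mathcal P_s\times\mathcal P_r$, $s\neq r$. By (A1) and (A2), $\mathcal S$ is invariant and carries the system
$$
\dot\varphi_s=\omega_s+\alpha\sum_{r\ne s}c_{sr}\kappa_{sr}\sin(\varphi_r-\varphi_s),\qquad
\dot\kappa_{sr}=-\kappa_{sr}+\Gamma(\varphi_r-\varphi_s). \tag{2}
$$
Let $\mathcal A\subset\mathcal S$ be the union of all solutions of (2) whose couplings are bounded on $\mathbb R$. Every solution of the network with couplings bounded on $\mathbb R$ satisfies
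$$
\kappa_{ij}(t)=\int_{-\infty}^te^{\tau-t}\,\Gamma\big(\theta_j(\tau)-\theta_i(\tau)\big)\,d\tau . \tag{3}
$$
In particular, $|\kappa_{ij}|\le\delta$ on $\mathcal A$.

**Lemma 1.** *The set $\mathcal A$ is compact, attracts all solutions in $\mathcal S$, and contains every cluster torus. Its projection to $\mathcal T_m$ is onto. If this projection is injective, then $\mathcal A$ is the unique cluster torus.*

*Proof.* Let $\Phi_t$ be the flow of (2). The set $K=\{|\kappa_{sr}|\le2\delta\}$ is compact, forward invariant and absorbing. Hence $\mathcal A=\bigcap_{t\ge0}\Phi_t(K)$ is compact and attracting.

The map sending $\varphi$ to the phase component of $\Phi_t(\varphi,0)$ is homotopic to the identity of $\mathcal T_m$, so it is onto. Thus every fibre of the projection meets each of the nested compact sets $\Phi_t(K)$, and therefore meets $\mathcal A$.

For the same reason, the time-$t$ maps of a cluster torus are onto. Solutions on the torus therefore stay on it for all $t\in\mathbb R$, and by (3) they lie in $\mathcal A$. Finally, a continuous bijection $\mathcal A\to\mathcal T_m$ has a continuous inverse. ∎

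## 3. Existence and breakdown of cluster tori

Let $\mathcal G$ be undirected. The *graph of clusters* $\mathcal Q$ has an edge $\ell=\{s,r\}$ whenever $c_{sr}>0$. This edge represents $N_\ell=n_sc_{sr}=n_rc_{rs}$ undirected links. Orient the edges arbitrarily and put $(D\varphi)_\ell=\varphi_r-\varphi_s$. Vectors indexed by clusters and by edges are equipped with the inner products
$$
\langle x,x'\rangle=\sum_sn_sx_sx'_s,\qquad \langle q,q'\rangle=\sum_\ell N_\ell q_\ell q'_\ell
$$
and the corresponding norms $\|\cdot\|$. The Laplacian of $\mathcal Q$ is $L=D^*D$, that is,
$$
(Lx)_s=\sum_{r\neq s}c_{sr}(x_s-x_r).
$$
Its largest eigenvalue is denoted by $\lambda_{\max}$.

**Theorem 2.** *Let $\mathcal G$ be undirected, let $\Gamma=\cos$, and let (A1), (A2) hold.*

*(i) If $\mu\lambda_{\max}\le\gamma^2$, then for every $\bar w\in\mathbb R^m$ the set $\mathcal A$ is the unique cluster torus, and $u$ is Lipschitz.*

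*(ii) If $\mu\lambda_{\max}>\gamma^2$, then there is a nonempty open set of $\bar w\in\mathbb R^m$ for which no cluster torus exists.*

*Proof.* By (3), $\kappa_{sr}=\kappa_{rs}$ on $\mathcal A$. For symmetric couplings, (2) reads
$$
\dot\varphi=\omega-\alpha D^*(\kappa\sin D\varphi),\qquad \dot\kappa=-\kappa+\cos D\varphi . \tag{4}
$$

**(i)** Let $(x,q)$ be the difference of two solutions in $\mathcal A$. Let $g$ and $h$ be the averages of $\kappa\cos D\varphi$ and $\sin D\varphi$ along the segment joining these solutions. Then $|g_\ell|\le1$ and
$$
\dot x=-\alpha D^*(g\,Dx+h\,q),\qquad \dot q=-q-h\,Dx .
$$
The same $h$ occurs in both equations, which reflects the known gradient structure of the Hebbian model (Scardovi, 2010). For $V=\alpha\|q\|^2-\|x\|^2$ the terms with $h$ cancel:
$$
\tfrac12\dot V=-\alpha\|q\|^2+\alpha\langle Dx,g\,Dx\rangle\le-\alpha\|q\|^2+\alpha\lambda_{\max}\|x\|^2\le-V .
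$$
Hence $V(0)\le e^{2t}V(t)$ for $t<0$. Since $V$ is bounded above, $V(0)\le0$. Thus $\alpha\|q\|^2\le\|x\|^2$ for any two points of $\mathcal A$, and Lemma 1 applies.

**(ii)** The idea is to detune the in-phase state slightly. Some phase modes then relax faster than the couplings, which approach their limits from below. These modes overshoot their equilibrium values, so they cannot arrive from all sides, as a torus would require.

Put $M=\alpha L-I$ and $X=(\ker D)^\perp$. Let $F\subset X$ be the sum of the eigenspaces of $M$ with positive eigenvalues, and let $\Pi$ be the orthogonal projection onto $F$. By assumption, $F\ne\{0\}$. Call an edge $\ell$ *active* if $(Df)_\ell\ne0$ for some $f\in F$. Since $F$ is not a finite union of proper subspaces, there is a unit vector $p\in F$ with $(Dp)_\ell\ne0$ on all active edges.

Let $G(\varphi)=\frac\alpha2D^*\sin(2D\varphi)$. For small $\varepsilon>0$, consider the frequencies
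$$
\omega\in G(\varphi^*)+\ker D,\qquad\text{where }\varphi^*\in X,\quad \|\varphi^*-\varepsilon p\|<\varepsilon^2. \tag{5}
$$
They form an open set, because $G'(0)=\alpha L$ is invertible on $X$. It will be shown that, for small $\varepsilon$, none of them admits a torus. Suppose instead that tori exist for frequencies (5) along a sequence $\varepsilon\to0$.

Projecting the phases orthogonally onto $X$ turns (4) into the same system with $\omega=G(\varphi^*)$. This projected system has the equilibrium $(\varphi^*,\kappa^*)$ with $\kappa^*=\cos D\varphi^*$.

*Step 1: the torus contains the equilibrium.* For $\varepsilon=0$, the projected system has the equilibrium $(0,\mathbf 1)$ with Hurwitz Jacobian $\operatorname{diag}(-\alpha L|_X,-I)$. It attracts the compact set $\{\varphi=0,\ |\kappa_\ell|\le1\}$. For small $\varepsilon$, this set therefore lies in the basin of $(\varphi^*,\kappa^*)$.

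Apply this to the solution through $(0,u(0))$. The torus is closed and the image of $\ker D$ in $\mathcal T_m$ is compact. Hence $u(\varphi^*+z)=\kappa^*$ for some $z\in\ker D$. The function $v(\varphi)=u(\varphi+z)$ is continuous on $X$ and satisfies $v(\varphi^*)=\kappa^*$. Every solution of the projected system that meets its graph has $|\kappa_\ell|\le1$ for all $t\in\mathbb R$. Only the projected system is used from now on.

*Step 2: choice of a solution.* Let $\rho\in(0,1]$ be a constant, fixed in Step 3, and put $T=\varepsilon^{-1/2}$. For $\tau\ge0$, take the solution with
$$
\varphi(T)=\varphi^*-\tau p,\qquad \kappa(T)=v(\varphi(T)),
$$
and set
$$
x(t)=e^t(\varphi(t)-\varphi^*),\qquad q(t)=e^t(\kappa^*-\kappa(t)).
$$
The quantity $\max_{[0,T]}(\|x\|+\|q\|)$ is continuous in $\tau$, vanishes at $\tau=0$, and is unbounded. Fix $\tau$ at which it equals $\rho$.

Write $\psi^*=D\varphi^*=\varepsilon Dp+O(\varepsilon^2)$ and $y=e^{-t}Dx$. From (4),
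$$
\begin{aligned}
\dot x&=x-\alpha D^*\big[e^t\kappa^*\big(\sin(\psi^*+y)-\sin\psi^*\big)-q\sin(\psi^*+y)\big],\\
\dot q&=e^t\big[\cos\psi^*\,(\mathbf 1-\cos y)+\sin\psi^*\sin y\big].
\end{aligned}
$$
On $[0,T]$ this gives, with $C$ independent of $\varepsilon$ and $\rho$,
$$
\dot x=-Mx+\varepsilon\alpha D^*(q\,Dp)+R,\qquad \|R\|\le C(\varepsilon^2+\rho e^{-t}\|x\|), \tag{6}
$$
$$
-C\varepsilon\le\dot q_\ell\le C(\varepsilon+\rho e^{-t}\|x\|). \tag{7}
$$

*Step 3: the couplings lag on an active edge.* Let $\xi=\max_{[0,T]}\|x\|$. The operator $e^{-Mt}$ has norm at most one on $F$ for $t\ge0$ and on $F^\perp$ for $t\le0$. Integrate the $F$-component of (6) forward from $0$. Integrate the $F^\perp$-component backward from $T$, where it vanishes. This yields
$$
\xi\le\|\Pi x(0)\|+C(\sqrt\varepsilon+\rho\xi).
$$
Fix $\rho$ so that $C\rho\le1/2$ here. Together with (7) and the choice of $\tau$, it follows that
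$$
\|x(0)\|\le\xi\le2\|\Pi x(0)\|+C\sqrt\varepsilon,\qquad \rho\le C\big(\|\Pi x(0)\|+\|q(0)\|+\sqrt\varepsilon\big). \tag{8}
$$

Pass to a subsequence with $(x(0),q(0))\to(x^0,q^0)$. Let $(\varphi^0(t),\kappa^0(t))$ solve (4) with $\omega=0$ and initial state $(x^0,\mathbf 1-q^0)$. By continuous dependence, $|\kappa_\ell^0|\le1$ on $\mathbb R$. Hence (3) gives
$$
q^0_\ell=\int_{-\infty}^0e^t\big(1-\cos(D\varphi^0(t))_\ell\big)\,dt\ge0 .
$$
Since $|(Dx^0)_\ell|\le2$, this inequality is strict whenever $(Dx^0)_\ell\ne0$.

If $\Pi x^0=0$, the first part of (8) gives $x^0=0$. Then $\varphi^0\equiv0$ and $q^0=0$, which contradicts the second part. Thus $\Pi x^0\ne0$, and
$$
\langle Dx^0,D\Pi x^0\rangle=\langle L\Pi x^0,\Pi x^0\rangle>0 .
$$
So $(Dx^0)_\ell\ne0$ on some active edge, and $\beta:=\langle q^0Dp,Dp\rangle>0$. By (7), $q_\ell(T)\ge q_\ell(0)-C\sqrt\varepsilon$. For small $\varepsilon$, therefore,
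$$
\langle q(T)Dp,Dp\rangle\ge\beta/2 . \tag{9}
$$

*Step 4: overshoot.* By (6) and (7), $R=o(\varepsilon)$ and $q(t)=q(T)+o(1)$ uniformly on $[T/2,T]$. Moreover, $e^{-MT/2}\Pi=o(\varepsilon)$. Since $x(T)\in F$, variation of constants on $[T/2,T]$ gives
$$
Mx(T)=\varepsilon\alpha\,\Pi D^*\big(q(T)Dp\big)+o(\varepsilon).
$$
Take the inner product with $p$ and use (9):
$$
0\ge-\tau e^T\langle Mp,p\rangle=\langle Mx(T),p\rangle\ge\tfrac12\varepsilon\alpha\beta+o(\varepsilon).
$$
This is impossible for small $\varepsilon$. ∎

**Remark 1.** Theorem 2 can be read as follows.

- At the in-phase state, the fastest cluster phase mode relaxes at the rate $\mu\lambda_{\max}/\gamma$. Breakdown becomes possible exactly when this rate exceeds the decay rate $\gamma$ of the couplings.
- For the frequencies in (ii), Lemma 1 shows that $\mathcal A$ contains two states with the same phases and different couplings.
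- For the partition into single nodes, (A1) and (A2) are void. Hence the global attractor of an undirected Hebbian network is a graph over the phases for all frequencies if and only if $\mu\lambda_{\max}(\mathcal G)\le\gamma^2$.

Next, directed networks and general rules are considered. Let $b=2.2055\ldots$ be the real root of $b^3=2b^2+1$, and put
$$
C_*=\frac{b-1}{2b\sqrt{1+b^2}}=0.1128\ldots
$$

**Theorem 3.** *Let $\mathcal G$ be any directed graph, let $\Gamma\in C^1(\mathcal T_1)$, and let (A1), (A2) hold. If*
$$
\mu\,\delta\,c_{max}\le C_*\gamma^2 ,
$$
*then for every $\bar w\in\mathbb R^m$ the set $\mathcal A$ is the unique cluster torus, and $u$ is Lipschitz. The statement is false for every constant larger than $C_*$.*

*Proof.* Replacing $(\Gamma,\mu)$ by $(\Gamma/\delta,\mu\delta)$, assume that $\delta=1$. Put $a=2\alpha c_{max}\le2C_*$. For the difference $(x,q)$ of two solutions in $\mathcal A$, let
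$$
\xi=\max_{s,r}|x_r-x_s|,\qquad \eta=\max_{s,r}|q_{sr}| .
$$
Along the segment joining the solutions, the derivative of $\kappa_{sr}\sin(\varphi_r-\varphi_s)$ has modulus at most $\sqrt{\xi^2+\eta^2}$, by the Cauchy–Schwarz inequality. Hence, almost everywhere,
$$
|\dot\xi|\le a\sqrt{\xi^2+\eta^2},\qquad \dot\eta\le-\eta+\xi .
$$
Let $V=\eta-b\xi$. Wherever $V>0$,
$$
\dot V\le-\eta+\xi+a\sqrt{1+b^2}\,\eta\le\xi-\eta/b=-V/b .
$$
So $V(0)>0$ would force $V(t)\to\infty$ as $t\to-\infty$, although $V\le2$. Thus $\eta\le b\xi$, and Lemma 1 applies.

For optimality, take two clusters with $c_{12}=c_{21}$, an even rule, and $\omega_2=-\omega_1=\Omega/2$. On $\mathcal A$ one has $\kappa_{12}=\kappa_{21}=\kappa$, the sum $\varphi_1+\varphi_2$ is conserved, and $\psi=\varphi_2-\varphi_1$ satisfies
$$
\dot\psi=\Omega-a\kappa\sin\psi,\qquad \dot\kappa=-\kappa+\Gamma(\psi).
$$
Let $\psi_0=\arctan b$. For small $\varepsilon>0$, choose $\Gamma$ nondecreasing on $[0,\pi]$, with values in $[1-\varepsilon,1]$ and with $|\Gamma'|\le1=\Gamma'(\psi_0)$. Put $\Omega=a\Gamma(\psi_0)\sin\psi_0$. Then $(\psi_0,\Gamma(\psi_0))$ is the only equilibrium with $\psi\in[0,\pi/2]$. Its Jacobian has negative trace and the discriminant
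$$
\big(1-a\Gamma(\psi_0)\cos\psi_0\big)^2-4a\sin\psi_0 .
$$
At $a=2C_*$, the equation for $b$ gives $a\sin\psi_0=b^{-2}$ and $a\cos\psi_0=1-2/b$. So the discriminant vanishes for $a=2C_*$ and $\Gamma(\psi_0)=1$. It is negative if $a$ is slightly larger than $2C_*$ and $\varepsilon$ is then chosen small. The equilibrium is then a stable focus.

A cluster torus, restricted to $\varphi_1+\varphi_2=0$, would give an invariant continuous graph $\kappa=v(\psi)$. By (3), $v\ge1-\varepsilon$. On this graph, $\dot\psi>0$ at $\psi=0$ and $\dot\psi<0$ at $\psi=\pi/2$. So the graph contains an equilibrium in between, which must be the focus. Nearby solutions on the graph spiral around the focus and cross the line $\psi=\psi_0$ at other points. This is impossible for a graph. ∎

## 4. Stability of multi-cluster formations

In this section, $\mathcal G$ is undirected and $\Gamma=\cos$. Condition (A4) then says that every $\mathcal G_s$ is connected. Let $L_{in}$ and $L_{out}$ be the $N\times N$ Laplacians of the intra- and inter-cluster links. Let $Z\subset\mathbb R^N$ consist of the vectors with zero sum on every cluster, and let $|\cdot|$ be the Euclidean norm. Define
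$$
\sigma=\sup\{\nu\ge0:\ x^\top L_{in}x\ge\nu\,x^\top L_{out}x\ \text{ for all }x\in Z\},\qquad
\sigma_0=\min_s\frac{\lambda_2(\mathcal G_s)}{d_s}.
$$
Here $\lambda_2$ is the algebraic connectivity. The minimum runs over the clusters with $n_s\ge2$ and $d_s>0$, and equals $\infty$ if there are none.

Testing with a Fiedler vector of one cluster gives $\sigma\le\sigma_0$. The bound $x^\top L_{out}x\le2\sum_sd_s\sum_{i\in\mathcal P_s}x_i^2$ gives $\sigma\ge\sigma_0/2$. If any two adjacent clusters are completely joined, then $x^\top L_{out}x=\sum_sd_s\sum_{i\in\mathcal P_s}x_i^2$ on $Z$, and so $\sigma=\sigma_0$.

**Theorem 4.** *Let $\mathcal G$ be undirected, let $\Gamma=\cos$, and let (A1), (A2), (A4) hold.*

*(i) If $\mu<\sigma\tilde\mu$, then for every $\bar w\in\mathbb R^m$ the set $\mathcal A$ is locally asymptotically stable for (1). The intra-cluster phase errors of nearby solutions decay exponentially.*

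*(ii) If $\mu>\sigma_0\tilde\mu$, or if $\mathcal Q$ is bipartite and $\mu>\sigma\tilde\mu$, then $\mathcal A$ is unstable for a nonempty open set of $\bar w$.*

The proof rests on the following lemma. It shows that, in an integral sense and up to an initial term, no motion makes a Hebbian link more repulsive than resting at the phase difference $\pi/2$.

**Lemma 2.** *Let $\psi^0,\psi^1$ be continuous on $[0,T]$ and put $y=\psi^1-\psi^0$. For $j=0,1$, let $\dot\kappa^j=-\kappa^j+\cos\psi^j$ and $\kappa^j(0)=\sin\chi^j$ with $|\chi^j|<\pi/2$. Then*
$$
\int_0^Ty\,\big(\kappa^1\sin\psi^1-\kappa^0\sin\psi^0\big)\,dt\ \ge\ -\int_0^Ty^2\,dt-\tfrac12(\chi^1-\chi^0)^2 .
$$

*Proof.* For $\zeta\in[0,1]$, put $\psi=\psi^0+\zeta y$ and $\chi=\chi^0+\zeta(\chi^1-\chi^0)$. Let $\dot\kappa=-\kappa+\cos\psi$ with $\kappa(0)=\sin\chi$. Then $|\kappa|<1$, and $q=\partial_\zeta\kappa$ satisfies $\dot q=-q-y\sin\psi$. Define
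$$
v=\frac q{1-\kappa^2},\qquad W=\frac{q^2}{2(1-\kappa^2)}\ge0 .
$$
Then $W(0)=\frac12(\chi^1-\chi^0)^2$ and $\dot W=-vy\sin\psi-(1-\kappa\cos\psi)v^2$. Therefore
$$
y^2+y\,\partial_\zeta(\kappa\sin\psi)-\dot W=(1+\kappa\cos\psi)\,y^2+(2-\kappa^2)\sin\psi\;yv+(1-\kappa\cos\psi)\,v^2 .
$$
This quadratic form in $(y,v)$ is nonnegative, because
$$
(2-\kappa^2)^2\sin^2\psi\le4\sin^2\psi\le4(1-\kappa^2\cos^2\psi).
$$
Integration over $t$ and $\zeta$ completes the proof. ∎

*Proof of Theorem 4.* **(i)** Consider a solution starting near $\mathcal S$ with all $|\kappa_{ij}|\le2$. This bound is preserved for $t\geq0$. Let $\varphi_s$ be the mean phase of $\mathcal P_s$, and put $x_i=\theta_i-\varphi_s$, so that $x\in Z$. For a link $(i,j)\in\mathcal P_s\times\mathcal P_r$, write $y_{ij}=x_j-x_i$ and $\psi_{ij}=\varphi_r-\varphi_s$. Let $\bar\kappa_{ij}$ be the mean coupling of the links in $\mathcal P_s\times\mathcal P_r$. The distance $\Delta$ to $\mathcal S$ is given by
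$$
\Delta^2=|x|^2+\sum_{\mathcal E_{in}}(\kappa_{ij}-1)^2+\sum_{\mathcal E_{out}}(\kappa_{ij}-\bar\kappa_{ij})^2 .
$$

For an inter-cluster link, let $\kappa^0_{ij}$ and $\kappa^1_{ij}$ solve the coupling equation with zero initial value, driven by $\psi_{ij}$ and $\psi_{ij}+y_{ij}$, respectively. Both are symmetric in $i,j$, and $\kappa_{ij}=\kappa^1_{ij}+e^{-t}\kappa_{ij}(0)$.

Since $x\in Z$, one has $\frac12\frac d{dt}|x|^2=\sum_ix_i\dot\theta_i$, and any vector that is constant on clusters may be subtracted from $\dot\theta$ in this sum. By (A1) and (A2), this applies to the vector with entries
$$
\omega_s+\alpha\sum_{j\notin\mathcal P_s}a_{ij}\big(\kappa^0_{ij}+e^{-t}\bar\kappa_{ij}(0)\big)\sin\psi_{ij},\qquad i\in\mathcal P_s .
$$
Subtracting it and pairing $(i,j)$ with $(j,i)$ gives
$$
\tfrac12\tfrac d{dt}|x|^2=-\tilde\alpha\,x^\top L_{in}x-\alpha\sum_{\{i,j\}}y_{ij}\big(\kappa^1_{ij}\sin(\psi_{ij}+y_{ij})-\kappa^0_{ij}\sin\psi_{ij}\big)+R. \tag{10}
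$$
The sum runs over the undirected inter-cluster links. While $\Delta\le1$, the remainder satisfies
$$
|R|\le C\Delta|x|^2+Ce^{-t}\big(\Delta(0)^2+|x|^2\big).
$$

The matrix $\tilde\alpha L_{in}-\alpha L_{out}$ is positive definite on $Z$. Integrate (10) and apply Lemma 2 with $\chi^0=\chi^1=0$. As long as $\Delta$ stays below a sufficiently small constant $\Delta_0$,
$$
|x(T)|^2+c\int_0^T|x|^2dt\le C\Delta(0)^2+C\int_0^Te^{-t}|x|^2dt .
$$
By Gronwall's inequality, the left-hand side is at most $C\Delta(0)^2$. Each coupling deviation $z$ occurring in $\Delta$ satisfies $\dot z=-z+O(|x|)$. Hence
$$
\Delta(T)^2+\int_0^T\Delta^2dt\le C\Delta(0)^2 . \tag{11}
$$
For small $\Delta(0)$, the level $\Delta_0$ is therefore never reached. Applying (11) from every initial time in $[0,T]$ gives
$$
T\Delta(T)^2\le C\int_0^T\Delta^2dt\le C^2\Delta(0)^2 .
$$
Thus $\Delta$ is at least halved over every time interval of a fixed length, and it decays exponentially.

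The omega-limit set of a small compact neighborhood of $\mathcal A$ is consequently a compact invariant subset of $\mathcal S$, so it lies in $\mathcal A$. The invariant set $\mathcal A$ thus attracts a neighborhood uniformly and is asymptotically stable.

**(ii)** For any $\varphi$, the state $(\varphi,\cos D\varphi)$ is an equilibrium in $\mathcal A$ when $\omega=G(\varphi)$, with $G$ as in Section 3. Put $\alpha_{ij}=\mu_{ij}/\gamma^2$, and let sums run over all undirected links. On symmetric couplings, the Jacobian of the network at this equilibrium is self-adjoint with respect to $|x|^2+\sum\alpha_{ij}q_{ij}^2$. Its quadratic form is
$$
-\sum\alpha_{ij}\big[\cos(2\psi_{ij})\,y_{ij}^2+(q_{ij}+y_{ij}\sin\psi_{ij})^2\big],
$$
as in Do et al. (2012) and Bronski et al. (2017).

Take $x\in Z$ and $q_{ij}=-y_{ij}\sin\psi_{ij}$. By (A2), this vector is orthogonal to $\mathcal S$. So the Jacobian has a positive eigenvalue with an eigenvector orthogonal to $\mathcal S$ whenever
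$$
\sum\alpha_{ij}\cos(2\psi_{ij})\,y_{ij}^2<0\quad\text{for some }x\in Z. \tag{12}
$$
The unstable manifold of the equilibrium then contains points outside $\mathcal S$, and $\mathcal A$ is unstable.

If $\mathcal Q$ is bipartite, put $\varphi_s=0$ on one side and $\varphi_s=\pi/2$ on the other. The sum in (12) equals $x^\top(\tilde\alpha L_{in}-\alpha L_{out})x$, so (12) holds for $\mu>\sigma\tilde\mu$. In general, put $\varphi_s=\pi/2$ for a cluster attaining $\sigma_0$ and $\varphi_r=0$ for the others. For a Fiedler vector $x$ of $\mathcal G_s$, the sum equals $(\tilde\alpha\lambda_2(\mathcal G_s)-\alpha d_s)|x|^2$, so (12) holds for $\mu>\sigma_0\tilde\mu$.

Condition (12) is open in $\varphi$. The analytic map $G:\mathbb R^m\to X$ is a submersion at $0$, and hence on a dense set. So instability occurs for an open set of $\omega\in X$. Adding a vector of $\ker D$ to $\omega$ amounts to passing to rotating frames, which changes neither $\mathcal A$ nor its stability. ∎

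The same argument gives a region of attraction that does not depend on the frequencies.

**Corollary 1.** *Under the assumptions of Theorem 4, let $\rho\in(0,\pi/2)$ satisfy $\mu<\sigma\tilde\mu\,\frac{\sin2\rho}{2\rho}$. Let the initial couplings be symmetric, with*
$$
k_{ij}(0)\ge\frac{\tilde\mu}\gamma\cos\rho\ \text{ on }\mathcal E_{in},\qquad k_{ij}(0)=\frac\mu\gamma\sin\chi_{ij},\quad |\chi_{ij}|<\frac\pi2,\ \text{ on }\mathcal E_{out}.
$$
*Let $\bar\chi_{ij}$ be the mean of $\chi$ over the links joining the same two clusters, and let $x$ be the deviation of the phases from their cluster means. If*
$$
E:=|x(0)|^2+\frac\mu{\gamma^2}\sum_{\{i,j\}}(\chi_{ij}-\bar\chi_{ij})^2<\frac{\rho^2}2,
$$
*where the sum runs over the undirected inter-cluster links, then the solution converges to $\mathcal A$.*

*Proof.* The couplings remain symmetric. While $|x|^2<\rho^2/2$, every intra-cluster link has $|y_{ij}|<\rho$ and $\kappa_{ij}\ge\cos\rho$. Hence
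$$
\kappa_{ij}\,y_{ij}\sin y_{ij}\ge\frac{\sin2\rho}{2\rho}\,y_{ij}^2 .
$$
Repeat the derivation of (10), now with $\kappa^1_{ij}=\kappa_{ij}$ and $\kappa^0_{ij}(0)=\sin\bar\chi_{ij}$, so that no terms with $e^{-t}$ occur. The bound above and Lemma 2 give
$$
|x(T)|^2+c\int_0^T|x|^2dt\le E .
$$
So $|x|^2<\rho^2/2$ for all $t\ge0$. Since $x$ is square integrable and $\dot x$ is bounded, $x\to0$. Then $\Delta\to0$, and the omega-limit set lies in $\mathcal A$. ∎

**Remark 2.** Under the assumptions of Theorem 4, suppose that $\mathcal Q$ is bipartite, as it always is for two clusters, or that adjacent clusters are completely joined. Then Theorems 2 and 4 identify the exact threshold
$$
\mu_*=\min\{\gamma^2/\lambda_{\max},\ \sigma\tilde\mu\}.
$$
For $\mu<\mu_*$ there is an asymptotically stable cluster torus at all frequencies. For $\mu>\mu_*$ there is an open set of frequencies with no stable cluster torus.

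## 5. Examples

**Example 1 (all-to-all Hebbian network).** Here $c_{sr}=n_r$, $\lambda_{\max}=N$ and $\lambda_2(\mathcal G_s)=n_s$. Hence
$$
\mu_*=\min\Big\{\frac{\gamma^2}N,\ \ \tilde\mu\min_{n_s\ge2}\frac{n_s}{N-n_s}\Big\}.
$$
For two equal clusters, (A3) requires $\mu<\gamma^2/(2\sqrt2N^2)$. This is smaller than the exact existence threshold by a factor of order $N$.

The first example of Feketa et al. (2021b) has clusters of sizes $3$ and $2$, and $\gamma=1$. Condition (A3) requires $\mu<0.0145$, whereas the torus exists for all frequencies exactly when $\mu\le0.2$. The critical ratio for stability is $\mu/\tilde\mu=2/3$. The simulation reported there uses $\mu=\tilde\mu=0.01$. For these parameters the torus is unstable on an open set of frequencies, so its stability depends on the frequencies chosen.

**Example 2 (two layers).** Take two copies of a connected graph $\mathcal H$ with at least two nodes as clusters. Join corresponding nodes and let $\Gamma=\cos$. Then $\lambda_{\max}=2$. Placing a Fiedler vector with opposite signs on the two layers shows that $\sigma=\lambda_2(\mathcal H)/2=\sigma_0/2$. Thus
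$$
\mu_*=\tfrac12\min\{\gamma^2,\ \tilde\mu\lambda_2(\mathcal H)\}.
$$
The existence threshold does not depend on the size of the layers, while the bound in (A3) tends to zero as they grow.

## 6. Conclusion

Under (A1) and (A2), the cluster torus of an undirected Hebbian network exists for all frequencies exactly when $\mu\lambda_{\max}\le\gamma^2$. For directed networks and general rules, the bound $\mu\delta c_{max}\le C_*\gamma^2$ is sufficient, and its constant is optimal. For undirected Hebbian networks with connected clusters, the stability threshold has been determined when the graph of clusters is bipartite or adjacent clusters are completely joined. In the remaining cases it is only located between $\sigma\tilde\mu$ and $\sigma_0\tilde\mu\le2\sigma\tilde\mu$, and its exact value is open. All thresholds refer to the least favorable frequencies. How far they can be exceeded at well-separated frequencies is a natural next question.
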